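\documentclass[prb,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\tr{\mathrm{tr}\,}
\newcommand{\result}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\pf}{\medskip\noindent\textit{Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Sharp limits on two-level correlations and ghost peaks in unitary invariant Random Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi and Muttalib proposed that logarithmic soft confinement produces a two-level kernel decaying like $\exp[-s^{1/\lambda}]$, together with a linear number variance and a tunable ghost correlation peak. We determine how far such features can be pushed in ensembles $\exp[-\tr V(H)]$ of $N\times N$ Hermitian matrices, assuming only that $e^{-V}$ has finite moments. We show that: i) the cluster function $Y$ at two points and the number variance $\Sigma$ of the interval between them obey $Y\le\exp(2-8\Sigma)$, and ii) both constants are optimal. In fact we find the exact supremum of $\Sigma$ at given $N$ and $Y$, in the sense that an explicit family of weights approaches it. Consequently, for $\lambda>1$ no potential has both the proposed kernel and a linear number variance on the same intervals. We also classify all large-$N$ limits of the unfolded cluster function on the scale of the whole spectrum, with $V$ allowed to depend on $N$. Ghost correlations cannot cross, the sum-rule deficiencies of two partner levels add up to at most one, and there is no other restriction.
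\end{abstract}

\maketitle

\section{Introduction}

Two quantities are commonly used to tell one class of spectral statistics from another. The cluster function $Y(s)$ measures the correlation of two levels that are $s$ mean spacings apart, and the number variance $\Sigma(s)$ measures the fluctuation of the number of levels between them. In the Gaussian unitary ensemble $Y$ decays as a power and $\Sigma$ grows as a logarithm \cite{Mehta}. Critical statistics, of the kind seen at the Anderson transition, have instead $\Sigma(s)\sim\chi s$ with a level compressibility $0<\chi<1$.

Such behavior is possible within $U(N)$ invariant random matrix theory. The $q$-ensembles of Muttalib, Chen, Ismail and Nicopoulos \cite{MCIN} have a confining potential $V(x)\sim\ln^2|x|$. In the semiclassical regime their kernel decays exponentially and $\chi>0$ \cite{KM,Kravtsov}, while outside this regime the levels tend to crystallize \cite{BBP}. Canali and Kravtsov \cite{CK} observed that the weight $\chi$ missing from the local sum rule reappears as a ``ghost'' peak at the mirror point of the spectrum.

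Choi and Muttalib \cite{CM09,CM} extended this picture to the $\lambda$-ensembles, $V(x)\sim[\ln|x|]^{1+\lambda}$. From semiclassical arguments and numerical fits they proposed that, at unfolded distance $s$ from a fixed reference point,
\be\label{CM}
Y=\Big[\frac{\Gamma}{2\pi}\frac{\sin\pi s}{\sinh(\Gamma s/2)}\Big]^2,\quad
\Gamma=\gamma^*\frac{(s+a)^{1/\lambda}-a^{1/\lambda}}{s},
\ee
with constants $\gamma^*,a>0$. They also reported, for all the values of $\lambda$ considered, a linear number variance and a ghost peak whose size depends on $\lambda$. This raises two questions. Can the decay of $Y$ and the growth of $\Sigma$ be tuned independently by the choice of $V$? And which ghost correlations, besides a single mirror peak, can a potential produce?

The closest earlier results that we know are of two kinds. In the semiclassical regime, the free-boson description of Refs.~[\onlinecite{KT,FK}] expresses the envelope of the oscillations of $Y$ as an exponential of the boson propagator. It suggests $Y\approx e^{-2\pi^2\Sigma}$, but it is an approximation tied to particular models. For general weights, Breuer and Duits \cite{BD,BD2} proved variance and concentration bounds for linear statistics. For example, a continuous statistic has variance $o(N)$ if the weight is fixed and compactly supported. Those bounds do not relate $\Sigma$ to the value of $Y$ at the ends of the interval, and they do not describe the ghost correlations that survive a singular unfolding.

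Here we answer both questions for arbitrary weights. We prove the lower bound
\be\label{main}
\ln(1/Y)\ \ge\ 8\Sigma-2
\ee
on the decay of correlations, and we construct ensembles that approach equality at every $\Sigma\ge1/4$. Thus the exponential relation survives as an inequality, but with the constant $8$ in place of $2\pi^2$. We then show that the possible ghost correlations are exactly the non-crossing pairings of the spectrum that obey one further inequality.

Section II fixes the notation. Section III constructs the two families of ensembles that serve as examples. Section IV contains the theorems and their proofs, and Sec.~V discusses their scope.

\section{Orthogonal Polynomial Method}

A \emph{weight} is a function $w=e^{-V}\ge0$ on the real line with finite moments of all orders and $\int w>0$. It may depend on $N$. The eigenvalues have joint density proportional to $\prod_{i<j}(x_i-x_j)^2\prod_iw(x_i)$.

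Let $\mathcal H$ be the space of real polynomials of degree less than $N$, with $\langle f,g\rangle=\int fgw$. Let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials and put $k(x,y)=\sum_np_n(x)p_n(y)$, so that $\langle f,k(x,\cdot)\rangle=f(x)$. The correlation functions are determinants of $K(x,y)=\sqrt{w(x)w(y)}\,k(x,y)$, which is the kernel of an orthogonal projection $P$ of rank $N$ \cite{Mehta}. The unfolded cluster function, written in the original variables, is
\be
Y(x,y)=\frac{k(x,y)^2}{k(x,x)\,k(y,y)} .
\ee

For sets $I,J$ define
\be
n(I)=\int_IK(x,x)\,dx,\qquad G(I,J)=\int_I\!\int_JK^2 .
\ee
Here $n(I)$ is the mean number of levels in $I$. For disjoint sets, $G(I,J)$ is minus the covariance of the two level numbers. The normalization sum rule reads $G(I,\mathbb R)=n(I)$, and the number variance is
\be\label{var}
\Sigma(I)=G(I,I^c)=\tr(A_I-A_I^2),\qquad A_I=P1_IP .
\ee
We write $\Sigma(x,y)$ when $I=(x,y)$.

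Since $G(I,J)=\tr A_IA_J$, the Schwarz inequality gives $G(I,J)^2\le G(I,I)G(J,J)$. For disjoint sets the sum rule gives $G(I,I)\le n(I)-G(I,J)$, and likewise for $J$. Together these yield
\be\label{harm}
G(I,J)\,[n(I)+n(J)]\le n(I)\,n(J).
\ee

The same definitions apply when $w\,dx$ is replaced by a finite sum of at least $N$ point masses. The quantities $Y$, $n$ and $G$ depend continuously on finitely many moments, taken over the line and over the intervals concerned. If no mass sits at an end of these intervals, they therefore change arbitrarily little when the masses are replaced by narrow Gaussians, or by narrow smooth bumps of compact support. So it suffices to construct discrete examples.

\section{The lacunary ensembles}

\subsection{Geometric lattice}

Fix $N\ge2$ and $0<r<1$. Put $m_k(r)=1/(1+r)$ for $k=1,N$, and $m_k(r)=(1-r)/(1+r)$ for $1<k<N$. The matrix $R_{jk}=r^{|j-k|}$ has the familiar tridiagonal inverse, whose quadratic form is
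\be\label{form}
\frac{r}{1-r^2}\sum_{k=1}^{N-1}(X_k-X_{k+1})^2+\sum_{k=1}^Nm_k(r)X_k^2 .
\ee
The row sums of $R^{-1}$ are the $m_k(r)$, so
\be\label{rows}
\sum_kr^{|j-k|}m_k(r)=1\quad\text{for every }j .
\ee

Let $d_k=\frac12m_k(r^2)$ and $a_k=m_k(r)-d_k$. The $a_k$ are positive, because $m_k(r^2)/m_k(r)\le(1+r)^2/(1+r^2)<2$. For large $\Lambda$, let $D_j^\pm$ be a mass $\Lambda^{2j-j^2/2}$ placed at $\pm\Lambda^j$. Our first model is the measure
\be\label{lattice}
\sum_{k=1}^N\big(a_kD^+_{2k}+d_kD^-_{2k}\big)
+\frac{r\Lambda^{1/2}}{1-r^2}\sum_{k=1}^{N-1}D^+_{2k+1}.
\ee
Its envelope corresponds to a log-squared potential, but it treats the two half-lines differently.

Write $f\in\mathcal H$ as $f(t)=\sum_{k=1}^NX_k\Lambda^{-k^2}(-t)^{k-1}$. At $|t|=\Lambda^j$ the factor multiplying $X_k$ has modulus $\Lambda^{j^2/4-j-(k-j/2)^2}$. Hence, as $\Lambda\to\infty$,
\begin{align*}
\textstyle\int f^2\,dD^\pm_{2k}&\to X_k^2,\\
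\textstyle\Lambda^{1/2}\int f^2\,dD^+_{2k+1}&\to(X_k-X_{k+1})^2 .
\end{align*}
Thus $\|f\|^2$ tends to the form (\ref{form}), and the negative axis contributes $\sum_kd_kX_k^2$ to it. In the limit, the linear functionals $X_j$ and $X_k$ have inner product $R_{jk}$.

Take $x=0$ and $y=\Lambda^{2N+1}$, so that $(x,y)$ contains exactly the masses on the positive axis. Up to scalar factors, $f(x)$ equals $X_1$ and $f(y)$ tends to $X_N$. Therefore
\be\label{Ylat}
Y(x,y)\to r^{2(N-1)} .
\ee
The number variance of $(x,y)$ equals that of the negative axis. By Eq.~(\ref{var}), and by Eq.~(\ref{rows}) with $r^2$ in place of $r$,
\begin{align}
\Sigma(x,y)&\to\sum_kd_k-\sum_{j,k}d_jd_kr^{2|j-k|}=\frac12\sum_kd_k\nonumber\\
&=\frac14\Big[1+(N-1)\frac{1-r^2}{1+r^2}\Big].\label{Slat}
\end{align}
The mean number of levels in $(x,y)$ tends to $N-\sum_kd_k$, that is, to $N-2\Sigma$.

\subsection{Paired levels}

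In the second model each level either occupies a fixed site or chooses between two sites. The construction is an analogue of the decimation that produces non-crossing singlets in strongly inhomogeneous spin chains \cite{Fisher,VRL}. We say that two pairs $(u,v)$ and $(u',v')$ \emph{cross} if $u<u'<v<v'$, or the same with the pairs exchanged.

\result{Lemma}
\textit{Divide a finite set of sites on a line into $N$ blocks, each a single site or a pair, with no two pairs crossing. Give the sites probabilities $\omega_s>0$ that sum to one in each block. Put $\Pi_{st}=\sqrt{\omega_s\omega_t}$ if $s,t$ belong to the same block, and $\Pi_{st}=0$ otherwise. For every $\epsilon>0$ there are a smooth weight and a partition of the line into intervals $I_s$, ordered like the sites, such that the $N$-level ensemble has}
\[
\sum_{s,t}\big|G(I_s,I_t)-\Pi_{st}^2\big|<\epsilon .
\]
\textit{The weight can be chosen positive everywhere, or with compact support.}

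\pf
We construct a measure with one point mass per site and then smooth it as in Sec.~II. For $N=1$ use the masses $\omega_s$.

For $N>1$, some block consists of consecutive sites: take a single site if there is one, and otherwise a pair of smallest span. Remove this block, and let $\mu$ realize the remaining blocks with $N-1$ levels and error less than $\epsilon/2$. Let $p_0,\dots,p_{N-2}$ be its orthonormal polynomials. Choose a point $c$ in the gap of $\mu$ where the removed block belongs, and set
\[
\mu'=(t-c)^{-2}\mu+M\big[\omega\,\delta_c+(1-\omega)\,\delta_{c+1/M}\big].
\]
Here $\omega$ is the probability of the first site of the block, so $\omega=1$ for a single site.

The polynomials $(t-c)p_j(t)$ and the constant $M^{-1/2}$ form a basis of $\mathcal H$. Represent each polynomial $f$ by the vector with entries $f(t)\mu'(\{t\})^{1/2}$, and let $M\to\infty$. The first $N-1$ vectors equal $\mathrm{sgn}(t-c)\,p_j(t)\mu(\{t\})^{1/2}$ on the old sites and tend to zero on the new ones. The last vector tends to zero on the old sites and equals $(\sqrt\omega,\sqrt{1-\omega})$ on the new ones. The limiting vectors are orthonormal. So $P$ tends to the direct sum of the old projection, up to the signs of its entries, and the required block of rank one.
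\done

\section{Results}

\subsection{Two-level kernel and number variance}

\result{Theorem 1}
\textit{For any weight, any $N\ge2$ and any $x<y$ with $Y=Y(x,y)>0$,}
\be\label{exact}
\Sigma(x,y)\le\frac14\Big[1+(N-1)\tanh\frac{\ln(1/Y)}{2(N-1)}\Big].
\ee
\textit{For all weights, all $N\ge1$ and all $x<y$,}
\be\label{expo}
Y(x,y)\le e^{2-8\Sigma(x,y)} .
\ee
\textit{For each $N\ge2$, every pair $(Y,\Sigma)$ with $0<Y<1$ that gives equality in Eq.~(\ref{exact}) is a limit of values produced by smooth positive weights. If $N$ may vary, so is every point of the curve $Y=e^{2-8\Sigma}$, $\Sigma\ge1/4$.}

\pf
Let $U(t)=-1$ on $(x,y)$ and $U(t)=1$ elsewhere. Define a symmetric operator $S$ on $\mathcal H$ by $\langle Sf,g\rangle=\int Ufgw$. By Eq.~(\ref{var}),
\be\label{trS}
4\Sigma(x,y)=N-\tr S^2 .
\ee
Let $\xi$ and $\eta$ be the unit vectors along $k(x,\cdot)$ and $k(y,\cdot)$, so that $Y=\langle\xi,\eta\rangle^2$. We bound $\tr S^2$ from below in a basis adapted to these two vectors.

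The key observation is that
\[
\tilde w(t)=U(t)(t-x)(t-y)\,w(t)
\]
is again a weight. By the spectral theorem, the polynomials of degree less than $N-1$ have a basis $f_1,\dots,f_{N-1}$ with
\[
\int f_jf_k\tilde w=\delta_{jk},\qquad\int Uf_jf_k\tilde w=\theta_k\delta_{jk},\qquad|\theta_k|\le1 .
\]
The polynomials $\phi_k=(t-y)f_k$ form a basis of $\eta^\perp$, and the polynomials $\psi_k=(t-x)f_k$ form a basis of $\xi^\perp$. By construction,
\be
\langle\phi_k,\psi_j\rangle=\theta_k\delta_{jk},\qquad
\langle S\phi_k,\psi_j\rangle=\delta_{jk}.
\ee
If $\theta_k=0$, then $\phi_k$ would be a nonzero multiple of $\xi$ lying in $\eta^\perp$, contrary to $Y>0$. So $b_k=1/\theta_k$ is defined, and $|b_k|\ge1$. The vector $(S-b_k)\phi_k$ is orthogonal to every $\psi_j$, and is therefore a multiple of $\xi$.

Orthonormalize $\phi_1,\dots,\phi_{N-1}$ in this order to get $e_1,\dots,e_{N-1}$, and put $e_N=\eta$. For $k<N$ there are then real numbers $\alpha_k$ such that
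\[
Se_k-b_ke_k-\alpha_k\xi\in\mathrm{span}(e_1,\dots,e_{k-1}).
\]
With $\xi_j=\langle\xi,e_j\rangle$, this says that
\be\label{semi}
S_{kk}=b_k+\alpha_k\xi_k,\qquad S_{jk}=\alpha_k\xi_j\quad(j>k).
\ee
Matrices of this diagonal-plus-semiseparable form are known from rational Krylov methods \cite{Fasino}. What the polynomial structure adds here is the bound $|b_k|\ge1$.

Put $T_k=\sum_{j\ge k}\xi_j^2$, so that $1=T_1\ge\dots\ge T_N=Y$. Since $S$ is symmetric, Eq.~(\ref{semi}) gives
\[
\tr S^2\ge\sum_{k<N}Q_k,\qquad Q_k=(b_k+\alpha_k\xi_k)^2+2\alpha_k^2T_{k+1}.
\]
The Schwarz inequality, applied to $b_k=(b_k+\alpha_k\xi_k)-\alpha_k\xi_k$, gives
\[
1\le b_k^2\le Q_k\Big(1+\frac{\xi_k^2}{2T_{k+1}}\Big)=Q_k\,\frac{T_k+T_{k+1}}{2T_{k+1}} .
\]
Substituting in Eq.~(\ref{trS}), we obtain
\[
4\Sigma-1\le\sum_{k<N}\frac{T_k-T_{k+1}}{T_k+T_{k+1}}
=\sum_{k<N}\tanh\Big(\frac12\ln\frac{T_k}{T_{k+1}}\Big).
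\]
The $N-1$ arguments are nonnegative and add up to $\frac12\ln(1/Y)$. Concavity of $\tanh$ proves Eq.~(\ref{exact}), and $\tanh z\le z$ proves Eq.~(\ref{expo}). The latter is trivial if $Y=0$, and also if $N=1$, where $\Sigma\le1/4$.

Finally, $\tanh\ln(1/r)=(1-r^2)/(1+r^2)$. So the limits (\ref{Ylat}) and (\ref{Slat}) give equality in Eq.~(\ref{exact}), and $r$ can be chosen to produce any $Y\in(0,1)$. Letting $N\to\infty$ at fixed $Y$ gives the last assertion.
\done

\subsection{Consequences for the $\lambda$-ensembles}

Equation (\ref{expo}) does not contain $N$, so it also holds for the large-$N$ limits of $Y$ and $\Sigma$. Let $s=n((x,y))$ be the unfolded length of the interval.

\result{Corollary 1}
\textit{Let $\lambda>1$. Consider any sequence of ensembles and intervals with $s\to\infty$ and $\ln(1/Y)\le(\gamma^*+o(1))s^{1/\lambda}$. Then}
\be\label{stretched}
\Sigma\le\big(\gamma^*/8+o(1)\big)\,s^{1/\lambda},
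\ee
\textit{and some such sequence attains equality.}

\pf
The bound is Eq.~(\ref{main}). For equality, use the geometric lattice with $r^{2(N-1)}=\exp(-\gamma^*N^{1/\lambda})$ and $\Lambda$ sufficiently large. Equation (\ref{Slat}) gives $\Sigma\sim\gamma^*N^{1/\lambda}/8$, and $s\sim N-2\Sigma\sim N$.
\done

At half-integer $s$, the proposed form (\ref{CM}) gives $\ln(1/Y)=\gamma^*s^{1/\lambda}+O(\ln s)$. Moving an end of the interval by one mean spacing changes $\Sigma$ by at most one, by Eq.~(\ref{var}). So if Eq.~(\ref{CM}) holds with $\lambda>1$, even to logarithmic accuracy at half-integers, then $\Sigma(s)/s\to0$ for intervals starting at the reference point. The stretched exponential kernel and the positive compressibility of Ref.~[\onlinecite{CM}] cannot both describe these intervals at large $s$, whatever the potential.

For exponential decay, with $\ln(1/Y)\sim s/\ell$ and $\Sigma\sim\chi s$ along a sequence of intervals, Eq.~(\ref{main}) gives
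\be\label{chil}
\chi\,\ell\le1/8 .
\ee
The semiclassical sinh kernel has $\chi\ell\approx1/2\pi^2$ \cite{Kravtsov}, well below this limit.

The extremal statistics can be read off from Sec.~III\,A. On the negative masses the limiting kernel is $\sqrt{d_jd_k}\,r^{|j-k|}$. Away from the two ends, $d_k=\frac12\tanh\ln(1/r)$ and the unfolded distance is $s=d_k|j-k|$. As $r\to1$ the unfolded kernel becomes $e^{-2s}$, the exponential kernel of Macchi \cite{Macchi}. Its cluster function $e^{-4s}$ is that of semi-Poisson statistics \cite{BGS}, which have $\chi=1/2$ and $\ell=1/4$ and thus saturate Eq.~(\ref{chil}).

\subsection{Ghost correlations cannot cross}

\result{Theorem 2}
\textit{Let $I_1,\dots,I_4$ be disjoint intervals in increasing order, and put $n_i=n(I_i)$ and $G_{ij}=G(I_i,I_j)$. For any weight and any $N$,}
\begin{gather}
G_{24}\le n_2n_4\,e^{2-8G_{13}},\label{cross1}\\
\min(G_{13},G_{24})\le1/2 .\label{cross2}
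\end{gather}
\textit{The constant $8$ cannot be increased, even if $e^2$ is replaced by a larger constant.}

\pf
If $x\in I_2$ and $y\in I_4$, then $(x,y)$ contains $I_3$ and misses $I_1$. Hence $\Sigma(x,y)\ge G_{13}$. Integrating $K(x,y)^2=K(x,x)K(y,y)Y(x,y)$ and using Eq.~(\ref{expo}) gives Eq.~(\ref{cross1}).

For sharpness, use the geometric lattice. Let $I_1$ be the negative axis, let $I_2$ and $I_4$ contain only the masses at $\Lambda^2$ and $\Lambda^{2N}$, and let $I_3$ contain the masses between them. Then $G_{24}/n_2n_4$ has the limit (\ref{Ylat}), while $G_{13}\ge\Sigma-n_2-n_4\ge\Sigma-2$. As in Theorem 1, we can make $(Y,\Sigma)$ approach points of the curve $Y=e^{2-8\Sigma}$ with $\Sigma$ arbitrarily large.

For Eq.~(\ref{cross2}) we use a test function with one pole, a device also employed in Ref.~[\onlinecite{BD2}]. Enlarge the intervals to four arcs that partition the circle $\mathbb R\cup\{\infty\}$. Let $z$ be the point of the upper half-plane where the two hyperbolic geodesics joining opposite division points meet. The function $B(t)=(t-z)/(t-\bar z)$ maps the division points to the corners of a rectangle inscribed in the unit circle. One pair of opposite image arcs has length at least $\pi/2$ each. For the other pair $I,J$, we therefore have $|B(x)-B(y)|^2\ge2$ on $I\times J$.

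If a complex polynomial $f$ of degree less than $N$ vanishes at $\bar z$, then $Bf$ is again a polynomial of degree less than $N$. So $(1-P)BP$ has rank at most one, and its norm is at most one. Computing its squared Hilbert--Schmidt norm gives
\[
1\ge\frac12\iint|B(x)-B(y)|^2K(x,y)^2\,dx\,dy\ge2G(I,J).
\]
This proves Eq.~(\ref{cross2}).
\done

\subsection{Classification of ghost correlations}

We now unfold the entire spectrum onto $[0,1]$ by $F(x)=n((-\infty,x])/N$. Let $\nu_N=\nu_N(w)$ be the image of $N^{-1}K(x,y)^2dx\,dy$ under $(x,y)\mapsto(F(x),F(y))$. This is the unfolded cluster function viewed on the scale of $N$ levels. By the sum rule it is a symmetric probability measure on the unit square with uniform marginals.

For any measure $\nu$ with these properties, let $\sigma$ be its restriction to $\{u<v\}$. We call the points $(u,v)$, $u<v$, in the support of $\sigma$ \emph{chords}, and we call the two ends of a chord \emph{partners}. The sum of the two marginals of $\sigma$ has a density $\chi(u)\le1$. Thus $\nu$ consists of a normal part $[1-\chi(u)]\,du$ on the diagonal, and a ghost part made of $\sigma$ and its transpose. The function $\chi$ is the deficiency of the sum rule on this scale. We call $\nu$ \emph{admissible} if
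\begin{itemize}
\item[(A)] no two chords cross, and
\item[(B)] $\chi(u)+\chi(v)\le1$ for $\sigma$-almost every $(u,v)$.
\end{itemize}

\result{Theorem 3}
\textit{i) For any sequence of weights and sizes $N\to\infty$, every weak limit of $\nu_N$ is admissible.}

\textit{ii) For every admissible $\nu$ there are smooth positive weights $w_N$ with $\nu_N(w_N)\to\nu$.}

\textit{iii) There is a single smooth positive weight $w$, independent of $N$, such that every admissible $\nu$ is the limit of a subsequence of $\nu_N(w)$.}

\medskip
The usual ghost peak has its chords on the line $v=1-u$. The theorem allows any number of such mirrors, side by side or nested, with arbitrary reparametrizations subject to (B). It excludes a ghost at a fixed displacement $v=u+c$. It also excludes the uniform measure on the square, which is how the sum rule is satisfied for $N$ independent levels.

\medskip\noindent\textit{Proof of i).}
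Suppose that two chords of a limit $\nu$ cross. Surround their four ends by small disjoint intervals, open in $[0,1]$, and take preimages under $F$. Along the sequence, both $G_{13}$ and $G_{24}$ are eventually larger than a positive multiple of $N$. This contradicts Eq.~(\ref{cross2}), so (A) holds.

Next, (A) implies that only countably many points have more than one partner. Given such a point, take two of its partners and separate the three points by rationals $q<q'$. Two such points $t_1<t_2$ cannot share both the pair $q,q'$ and the position among the three. If both are leftmost, the shorter chord of $t_1$ crosses the longer chord of $t_2$. The rightmost case is symmetric. If both are in the middle, the right chord of $t_1$ crosses the left chord of $t_2$. Since the marginals have no atoms, $\sigma$ is carried by a Borel set $\Omega$ of chords whose ends are all distinct.

By Eq.~(\ref{harm}), disjoint measurable sets $I,J\subset[0,1]$ satisfy
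\be\label{harm2}
\nu_N(I\times J)\,(|I|+|J|)\le|I|\,|J| .
\ee
This passes to $\nu$. Indeed, all the marginals are uniform, so replacing $1_I$ and $1_J$ by continuous functions close to them in $L^1$ causes an error that is small uniformly in $N$.

If (B) fails, there are a rational $q$ and a Borel set $\Omega'\subset\Omega$ with $g=\sigma(\Omega')>0$, on which $\chi(u)>q$ and $\chi(v)>1-q$. The left ends and the right ends of the chords in $\Omega'$ form disjoint measurable sets $I$ and $J$. No other chord of $\Omega$ has an end in either set. Hence
\[
\nu(I\times J)=\int_I\chi=\int_J\chi=g .
\]
So $g/|I|+g/|J|>1$, contrary to Eq.~(\ref{harm2}).
\done

\noindent\textit{Proof of ii).}
We choose the blocks of the Lemma at random. For $\sigma$-almost every chord, $\chi(u)$ and $\chi(v)$ are positive. Put
\[
\omega(u,v)=\frac{\chi(v)}{\chi(u)+\chi(v)},\qquad\tau=\frac{\sigma}{\omega(1-\omega)} .
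\]
Condition (B) gives $\omega\tau\le\sigma/\chi(u)$ and $(1-\omega)\tau\le\sigma/\chi(v)$. Let $\zeta$ be the first marginal of $\omega\tau$ plus the second marginal of $(1-\omega)\tau$. Then $\zeta\le du$, and $\zeta$ has the same total mass as $\tau$. Hence the measure $\tau$ on chords, together with the measure $du-\zeta$ on single sites, is a probability distribution of blocks. Give the ends $u$ and $v$ of a chord the probabilities $\omega$ and $1-\omega$.

Draw an infinite sequence of independent blocks. Almost surely all sites are distinct, and by (A) no two chords cross. For the first $N$ blocks put
\[
\nu_N'=\frac1N\sum_{s,t}\Pi_{st}^2\,\delta_{(s,t)} .
\]
This is an average of $N$ independent, identically distributed probability measures. Their mean is symmetric, has marginal $\zeta+(du-\zeta)=du$, and restricts to $\omega(1-\omega)\tau=\sigma$ on $\{u<v\}$. So the mean is $\nu$, and $\nu_N'\to\nu$ almost surely by the law of large numbers.

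Fix such a sequence of blocks and let $w_N$ be given by the Lemma with $\epsilon=1$. The distribution function $F_N'$ of the marginal of $\nu_N'$ tends uniformly to the identity. The ends of the interval $F(I_s)$ lie within $1/N$ of $F_N'(s-0)$ and $F_N'(s)$. Thus $F(x)-s\to0$ uniformly in $s$ and $x\in I_s$. It follows that $\nu_N(w_N)$ has the same limit as $\nu_N'$.
\done

\noindent\textit{Proof of iii).}
We apply Baire's theorem to the nonzero, nonnegative Schwartz functions. On this space $w\mapsto\nu_N(w)$ is continuous for each $N$. Let $d$ be the bounded Lipschitz distance between measures. For admissible $\nu$ and $\epsilon>0$, the set of $w$ with $d(\nu_N(w),\nu)<\epsilon$ for some $N>1/\epsilon$ is open. We show that it is dense.

Let $w_0$ be a smooth weight of compact support, and fix $n\ge1$. By the proof of ii), for all large $M$ there is a smooth weight $\hat w$ of compact support with $d(\nu_M(\hat w),\nu)<\epsilon/2$. After an affine change of variable its support lies in $[1,2]$. Put
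\[
w_L(x)=w_0(x)+x^{-2n}\hat w(x/L).
\]
As $L\to\infty$, we have $w_L\to w_0$ in every seminorm $\sup|x^i\partial^jw|$ with $i<2n$. So a large $n$, followed by a large $L$, puts $w_L$ in any given neighborhood of $w_0$.

As a basis of the polynomials of degree less than $n+M$, take the first $n$ orthonormal polynomials of $w_0$, together with $L^{-1/2}x^n\hat p_j(x/L)$, $j<M$, where the $\hat p_j$ are orthonormal for $\hat w$. With respect to $w_L$, the first group has squared norm $O(1/L)$ on $[L,2L]$. The second group has squared norm $O(1/L)$ on the support of $w_0$, and it is orthonormal on $[L,2L]$. Hence the projection is asymptotically the direct sum of the two projections. The measure $\nu_{n+M}(w_L)$ tends to two diagonal blocks, which are rescaled copies of $\nu_n(w_0)$ and $\nu_M(\hat w)$ with masses in the ratio $n:M$. This limit is within $O(n/M)$ of $\nu_M(\hat w)$. Taking $M$ large before $L$ proves density.

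Now intersect these open dense sets over a countable dense family of admissible $\nu$ and over $\epsilon=1/j$, $j\ge1$. Intersect also with the open dense sets where $w>0$ on $[-j,j]$. Any $w$ in the intersection has the required property.
\done

\subsection{Number variance on the scale of the spectrum}

The absence of crossings fixes the form of all counting fluctuations of order $\sqrt N$. Let $\mathcal N(t)$ be the number of eigenvalues with $F(x_i)\le t$.

\result{Corollary 2}
\textit{Suppose that $\nu_N\to\nu$, and let $h(t)=\sigma\{u<t<v\}$. Then $\mathrm{Var}\,\mathcal N(t)/N\to h(t)$, and $\chi=|h'|$ almost everywhere. The finite-dimensional distributions of $[\mathcal N(t)-Nt]/\sqrt N$ tend to those of the centered Gaussian process with covariance}
\be\label{snake}
C(t_1,t_2)=\min_{t_1\le t\le t_2}h(t),\qquad t_1\le t_2 .
\ee

\pf
By the sum rule, the covariance of $\mathcal N(t_1)$ and $\mathcal N(t_2)$ is $N\nu_N([0,t_1]\times(t_2,1])$. After division by $N$ it tends to $C=\sigma\{u\le t_1,\ v\ge t_2\}$. Clearly $h\ge C$ on $[t_1,t_2]$.

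Let $t_0$ be the supremum of $t_1$ and of the right ends $v'<t_2$ of chords with left end $u'<t_1$. Consider a chord with $u<t_0<v$. If $u>t_1$, it crosses one of those chords, which (A) forbids. If $u<t_1$, then $v\ge t_2$ by the choice of $t_0$. The case $u=t_1$ has measure zero. Thus $h(t_0)=C$, which proves Eq.~(\ref{snake}).

The derivative $h'$ is the difference of the two marginal densities of $\sigma$. They are carried by the left ends and by the right ends of $\Omega$, which are disjoint sets. Hence $|h'|=\chi$.

For the Gaussian limit we use the following case of Soshnikov's theorem \cite{Soshnikov}. For determinantal processes with Hermitian kernels and $N$ points, a linear statistic with a uniformly bounded test function and variance at least $cN$, $c>0$, is asymptotically normal. Apply this to each linear combination of the $\mathcal N(t_i)$ with positive limiting variance. The remaining combinations, centered and divided by $\sqrt N$, tend to zero in mean square.
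\done

Equation (\ref{snake}) is the covariance of Brownian motion on the real tree with contour function $h$ \cite{LeGall}. The limiting number variance per level, $h(t_1)+h(t_2)-2C(t_1,t_2)$, is the distance in that tree. A single mirror ghost gives a segment, and additional mirrors give branches.

\section{Summary and Discussion}

We have determined two limits on the correlations that a confining potential can produce in the unitary class.

First, the number variance of an interval forces the correlation between its ends to be small: $Y\le e^{2-8\Sigma}$. Equation (\ref{exact}) is the optimal form of this statement at each $N$. A positive compressibility therefore requires at least exponential decay of $Y$. With the decay proposed for the $\lambda$-ensembles at $\lambda>1$, the number variance can grow at most as $\gamma^*s^{1/\lambda}/8$.

Second, on the scale of the whole spectrum almost every level has at most one ghost partner, and the pairing has no crossings. Subject to condition (B), every such pairing occurs. The counting fluctuations of order $\sqrt N$ are then fixed by the single function $h$.

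These are statements about the class of all weights. The examples of Sec.~III depend on $N$, oscillate strongly and are in general not even. We have not determined the best constant for slowly varying even potentials, for which the semiclassical value $2\pi^2$ is the natural guess, and we have not computed the kernel of the $\lambda$-ensembles themselves. For an $N$-independent weight, Theorem 3 realizes the ghost patterns along subsequences only. The constant $1/2$ in Eq.~(\ref{cross2}) is not claimed to be optimal. Finally, the proofs use the projection kernel of the unitary class, and they do not cover orthogonal or symplectic ensembles.

\end{document}
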